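# Characterizing Schedulability and Scheduling Flexibility When Guaranteeing Worst-Case Services under Interval Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Andersland determined when a slotted server of constant capacity can guarantee worst-case services to flows of unit-sized tasks, and which schedules keep those guarantees intact. We answer both questions for a server with an arbitrary, known budget on every interval of slots. This includes time-varying capacities, token buckets, and sliding-window limits. Their schedulability condition is no longer sufficient for such servers. We replace it by an exact condition with one inequality for each *cover* of an interval, to which every flow still contributes a separate term. The feasible schedules are the integer points of an explicit polytope whose slices are still permutohedra.

We then determine when the condition simplifies. Among monotone budgets, the original condition is exact for all systems precisely when the budget is Monge. For time-invariant, monotone, subadditive budgets, it errs by a factor of at most 2, and this bound is sharp. For concave min-plus services and any budget, our condition and polytope can be computed in $O(nN^2+N^3)$ operations for $n$ flows and $N$ slots. For general services, deciding schedulability is PSPACE-complete, even with one sliding-window limit and at most two listed arrival patterns per flow.

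## 1 Introduction

Which worst-case guarantees can a server give if its work in one slot reduces the work it may do in later ones? Rate limiters, batteries, and multi-slot tasks all have this effect. For a server that simply completes up to $c$ tasks per slot, Xu and Andersland [11] gave a complete answer: the guarantees can be met exactly when, in each interval, the flows' worst-case demands fit the capacity. They also described every schedule that preserves this property. The next example shows what changes once slots are coupled.

**Example 1.1.** A server may serve at most 10 tasks in any three consecutive slots. Flow 1 is promised that its first 5 tasks will be served in the slots in which they arrive, whenever that is. In slot 0, flow 2 has $x$ tasks queued, all due before slot 99. Comparing demand with budget, interval by interval, gives $x\le 325$. A scheduler that is told flow 1's arrivals in advance attains this bound by repeating a suitable three-slot pattern. Yet a scheduler that cannot see the future succeeds only if $x\le245$. One that always serves as much as it can fails already at $x=6$.

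Thus the admission test must change, and a schedule can now be unsafe because it serves too much. We extend the main result of [11], its Theorems 4.2 and 5.2–5.4, to all servers with known limits on intervals of slots. Our contributions are these.

- **Finding the Schedulability Condition:** For arbitrary budgets and worst-case services, we give a necessary and sufficient condition that is additive over flows (Theorem 3.3).
- **Identifying All Feasible Schedules:** They lie between a baseline function and a new ceiling function. Fixing the total service yields a permutohedron (Theorem 4.1).
- **Delimiting the Original Condition:** Among monotone budgets, it stays exact precisely for the Monge ones. For time-invariant, monotone, subadditive budgets, its worst-case error is a factor of 2 (Theorems 5.1 and 5.2).
- **Locating the Complexity:** Schedulability under a sliding window is PSPACE-complete (Theorem 6.1). For concave min-plus services, a recursion that is cubic in the horizon is exact under every budget (Theorem 7.2).

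### 1.1 From Intervals to Covers

Interval-by-interval tests are classical for service curves on a constant-rate link [4, 9]. In [11] they were extended to general worst-case services through the *spectrum* of a service. We take the service model, the spectrum, and the service update rule from that paper, as well as its argument for supermodularity.

When all arrivals are known, budgets and deadlines are difference constraints on cumulative service, and infeasibility is witnessed by a negative cycle. Dürr and Hurand [5] used this to schedule equal-length jobs on parallel machines. Our covers are cycles of this kind along which the arrivals may change, provided a causal scheduler could not yet have noticed. The main work is to show that covers are the only obstructions, although a worst-case service may let a task's deadline depend on later arrivals.

### 1.2 Two Specializations and a Hardness Result

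One way to simplify the condition is to restrict the server. For a processor with one energy store and a peak power, Moser et al. [8] gave an optimal lazy scheduler and an interval-based admission test. Their setting is the closest precedent for our Monge budgets, which include any number of token buckets. The other way is to restrict the services. Concave services include rate-latency curves and delay guarantees for token-bucket traffic, and they allow any budget.

Some restriction is needed for efficiency, unless P = PSPACE. Online feasibility has been treated as a game for multiprocessor task systems [1], and Cairo and Rizzi [2] proved PSPACE-completeness for conditional temporal networks. Our hardness result is in the same spirit, but its only gadgets are task windows and one sliding-window limit.

Section 2 sets up the model. Sections 3 and 4 give the condition and the polytope. Sections 5, 6, and 7 treat Monge budgets, sliding windows, and concave services, and we finish by solving Example 1.1. The proofs are in the appendices.

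## 2 The Service Model

Time is counted from the current slot, slot 0, and $[i,j)$ denotes slots $i,\dots,j-1$. Flows are indexed by $\omega\in\Omega=\{1,\dots,n\}$, and we drop the index when discussing one flow. We write $x^{[\Omega]}=(x^\omega)_{\omega\in\Omega}$, $x^{\langle\Gamma\rangle}=\sum_{\omega\in\Gamma}x^\omega$, $\overline\Gamma=\Omega\setminus\Gamma$, and $x^+=\max\{x,0\}$.

### 2.1 Services and Budgets

A *cumulative vector* is a non-decreasing sequence of (finite) integers with $x_0=0$. Suppose a flow has $b$ tasks left over from earlier slots. Its *queued arrival vector* $\mathbf q$ counts, in $q_j$ for $j\ge1$, these tasks and those arriving in $[0,j)$. Every cumulative vector with $q_1\ge b$ may occur, in any combination across flows. The *departure vector* $\mathbf d\le\mathbf q$ counts, in $d_j$, the tasks served in $[0,j)$.

A *worst-case service* is any map $\boldsymbol\psi$ from queued arrival vectors to cumulative vectors with $\boldsymbol\psi(\mathbf q)\le\mathbf q$. It is guaranteed if $\mathbf d\ge\boldsymbol\psi(\mathbf q)$ whichever $\mathbf q$ occurs. In that case, for $i\le j$,

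$$d_j-d_i\ \ge\ w_{ij}(\mathbf q):=(\psi_j(\mathbf q)-q_i)^+.\tag{1}$$

The *spectrum* consists of the values $\lambda_{ij}:=\sup_{\mathbf q}w_{ij}(\mathbf q)$. After the arrivals of slot 0, the queue length $q:=q_1$ is known. A hat, as in $\hat\lambda_{ij}$, restricts the supremum to vectors with this first entry. We put $p_j:=\min\{\hat\lambda_{0j},q\}$, which is non-decreasing in $j$.

A *budget* is an array $C=[c_{ij}]_{0\le i\le j}$ of non-negative integers with $c_{ii}=0$. It is known to the scheduler, and it requires that

$$d_j^{\langle\Omega\rangle}-d_i^{\langle\Omega\rangle}\le c_{ij}\qquad\forall\, i\le j.\tag{2}$$

The server of [11] has $c_{ij}=(j-i)c$. A limit of $m$ tasks in any $L$ consecutive slots has $c_{ij}=m\lceil (j-i)/L\rceil$. The latter is also the constraint on the start times of non-preemptive tasks of length $L$ on $m$ identical machines [5].

A scheduler is *causal* if, for each $i$, all departure counts $d_i^\omega$ are determined by the flows' entries $q_0,\dots,q_i$. The *state* $(\boldsymbol\psi^{[\Omega]},C)$ is *schedulable* if some causal scheduler guarantees all the services and obeys (2). By (1), this requires the *spectral condition*

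$$\lambda_{ij}^{\langle\Omega\rangle}\le c_{ij}\qquad\forall\, i<j.\tag{3}$$

Theorem 4.2 of [11] says that (3) is also sufficient when $c_{ij}=(j-i)c$.

Time is unbounded unless we specify a *horizon* $N$, in which case all indices are restricted to $0,\dots,N$. The proofs of our characterizations apply to both cases.

### 2.2 The Update Rule

Let $d^{[\Omega]}$ be the schedule in slot 0, and let $\mu=d^{\langle\Omega\rangle}$. We call it *valid* if $p_1^{[\Omega]}\le d^{[\Omega]}\le q^{[\Omega]}$ and $\mu\le c_{0j}$ for all $j\ge1$. These requirements are clearly necessary. After a valid schedule, the remaining obligations are exactly those of a new state, marked by dots:

$$\dot q_j=q_{j+1}-d\quad(j\ge1),\qquad \dot\psi_j(\dot{\mathbf q})=(\psi_{j+1}(\mathbf q)-d)^+,\tag{4}$$

$$\dot c_{0j}=\min\{c_{1,j+1},\,c_{0,j+1}-\mu\},\qquad \dot c_{ij}=c_{i+1,j+1}\quad(i\ge1).\tag{5}$$

Rule (4) is Theorem 3.2 of [11]. Rule (5) charges $\mu$ to the intervals that contain slot 0. A schedule is *feasible* if it is valid and the new state is schedulable.

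## 3 The Schedulability Condition

In this section, we strengthen (3) until it becomes exact. Suppose that $[i,j)$ is the union of two overlapping intervals. Tasks served in the overlap are charged to both budgets. So the two budgets must pay for the demand of $[i,j)$ and, once more, for that of the overlap. Each of the two intervals can in turn be split in the same way.

**Definition 3.1.** For $i<j$, a *cover* of $[i,j)$ is either the one-term list $([i,j))$ or, for some $i<i'\le j'<j$, a cover of $[i,j')$ followed by a cover of $[i',j)$.

An interval has finitely many covers. Write a cover as $\pi=([i_1,j_1),\dots,[i_K,j_K))$, and call $K$ its *order*. By induction,

$$i_1=i,\quad j_K=j,\quad i_k<j_k\ \ (k\le K),\quad i<i_{k+1}\le j_k<j\ \ (k<K).\tag{6}$$

Set $i_{K+1}:=i$. For $k<K$, we call $[i_{k+1},j_k)$ an *overlap*; it may be empty. For $k=K$, the same expression is the whole of $[i,j)$.

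A causal scheduler must be ready for a heavy demand in each overlap, even if no single arrival vector produces all of these demands. We therefore allow the arrivals to be redrawn from the start of each overlap.

**Definition 3.2.** A *$\pi$-chain* for a flow is a sequence $\mathbf q^{(1)},\dots,\mathbf q^{(K)}$ of its queued arrival vectors such that, for $k<K$, the vectors $\mathbf q^{(k)}$ and $\mathbf q^{(k+1)}$ agree at all indices up to $i_{k+1}$. The *spectral value* and the *budget* of $\pi$ are

$$\lambda_\pi:=\sup_{\pi\text{-chains}}\ \sum_{k=1}^K w_{i_{k+1}j_k}(\mathbf q^{(k)}),\qquad c_\pi:=\sum_{k=1}^K c_{i_kj_k}.\tag{7}$$

**Theorem 3.3.** *For any worst-case services and any budget, the state is schedulable if and only if*

$$\lambda_\pi^{\langle\Omega\rangle}\le c_\pi\qquad\text{for every cover }\pi\text{ of every interval.}\tag{8}$$

Covers of order one give (3). Since $\lambda_\pi^\omega$ depends on neither the other flows nor the server, admitting a flow still amounts to adding its own values to the left side.

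## 4 Feasible Schedules

We next describe all the choices open to the scheduler once $q^{[\Omega]}$ is known. Define the *conditional slack* of an interval by

$$\hat\sigma_{ij}:=\min_{\pi\text{ a cover of }[i,j)}\big(c_\pi-\hat\lambda_\pi^{\langle\Omega\rangle}\big),\qquad \hat\sigma_{11}:=0.\tag{9}$$

A flow has $p_j$ queued tasks that may be due before slot $j$. The slack $\hat\sigma_{1j}$ will limit how many of these tasks can be postponed, and $\hat\sigma_{0j}$ how many other tasks can be served now. This leads to a *baseline function* and a *ceiling function*,

$$\beta(\Gamma):=\max_{j\ge1}\big(p_j^{\langle\Gamma\rangle}-\hat\sigma_{1j}\big),\qquad \alpha(\Gamma):=\min\Big\{q^{\langle\Gamma\rangle},\ \min_{j\ge1}\big(p_j^{\langle\Gamma\rangle}+\hat\sigma_{0j}\big)\Big\}.\tag{10}$$

Recall that an integer-valued $\chi$ with $\chi(\emptyset)=0$ is *supermodular* if $\chi(\Gamma)+\chi(\Gamma')\le\chi(\Gamma\cup\Gamma')+\chi(\Gamma\cap\Gamma')$ for all $\Gamma,\Gamma'$. Its *permutohedron* $\mathbb P(\chi)$ is defined by $d^{\langle\Gamma\rangle}\ge\chi(\Gamma)$ for all $\Gamma$, with equality for $\Omega$. It is non-empty and has integer vertices [6].

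**Theorem 4.1.** *Let the state be schedulable, and let $q^{[\Omega]}$ be any possible vector of queue lengths.*

*(a) An integer vector $d^{[\Omega]}$ is a feasible schedule if and only if*

$$\beta(\Gamma)\le d^{\langle\Gamma\rangle}\le\alpha(\Gamma)\qquad\forall\,\Gamma\subseteq\Omega.\tag{11}$$

*(b) We have $\beta(\Omega)\le\alpha(\Omega)$. For each integer $\mu\in[\beta(\Omega),\alpha(\Omega)]$, the function*

$$\beta_\mu(\Gamma):=\max\{\beta(\Gamma),\ \mu-\alpha(\overline\Gamma)\}$$

*is supermodular, and the slice $d^{\langle\Omega\rangle}=\mu$ of the polytope (11) is $\mathbb P(\beta_\mu)$.*

So the priority and fairness rules of [11], which select a vertex or the vertex centroid of a slice, remain available under every budget.

## 5 Monge Budgets

In this section, we determine when covers of order one suffice. A budget is *Monge* if

$$c_{ij'}+c_{i'j}\ge c_{ij}+c_{i'j'}\qquad\forall\, i<i'\le j'<j.\tag{12}$$

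Time-varying per-slot capacities give equality. Also, $c_{ij}=\gamma(j-i)$ is Monge whenever $\gamma$ is concave with $\gamma(0)=0$, as for a peak rate combined with several initially full token buckets.

A budget is *monotone* if enlarging an interval never decreases its entry. This is only a normalization: replacing each entry by the least entry of an interval containing it leaves (2) unchanged.

**Theorem 5.1.** *(a) If $C$ is Monge, a state is schedulable if and only if it satisfies (3). In that case $\hat\sigma_{ij}=c_{ij}-\hat\lambda_{ij}^{\langle\Omega\rangle}$, and*

$$\mu^*:=\max_{j\ge1}\min\{p_j^{\langle\Omega\rangle},\,c_{0j}-c_{1j}\}\ \in\ [\beta(\Omega),\alpha(\Omega)].$$

*(b) If $C$ is monotone but not Monge, some two-flow system satisfies (3) and is not schedulable.*

For $c_{ij}=(j-i)c$, part (a) and the identity $p_j=\hat\lambda_{0j}-\hat\lambda_{1j}$ show that $\beta$ is the baseline function of [11] and that $\alpha(\Gamma)=\min\{q^{\langle\Gamma\rangle},c-\beta(\overline\Gamma)\}$. Hence $\alpha(\Omega)=\min\{q^{\langle\Omega\rangle},c\}$ and $\beta_\mu(\Gamma)=\max\{\beta(\Gamma),\mu-q^{\langle\overline\Gamma\rangle}\}$. This recovers Theorems 4.2 and 5.2–5.4 of [11].

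For time-invariant budgets that are not Monge, we can bound the error of (3).

**Theorem 5.2.** *Let $c_{ij}=\gamma(j-i)$, where $\gamma$ is non-decreasing and subadditive. Every system that satisfies (3) for $C$ is schedulable under $2C$. No constant smaller than 2 has this property, even for two flows and sliding-window budgets.*

## 6 Sliding-Window Budgets

Condition (8) involves covers of very large order. We now show that they cannot be discarded. Call a service *two-pattern* if $b=0$ and $\boldsymbol\psi$ vanishes except on at most two arrival vectors. It is specified by listing these vectors and their images.

**Theorem 6.1.** *Given a horizon $N$ in unary, a window length $L$, and two-pattern services, deciding schedulability under the budget $c_{ij}=L\lceil(j-i)/L\rceil$ is PSPACE-complete. Moreover, for each $u\ge1$ there is an unschedulable instance with $N=O(u^2)$ in which (8) holds for all covers of order at most $2^u$.*

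## 7 Concave Services

In this section, we identify services for which $\lambda_\pi$ is just a sum of ordinary spectral values. We then return to our opening example.

### 7.1 Definition and the Effective Budget

We first recall some facts from [11, Section 7]. A *spectral matrix* for backlog $b$ is an integer array $S=[s_{ij}]$ with non-decreasing rows and non-increasing columns, such that $s_{ij}=0$ for $i\ge j$ and $s_{ij}\le(s_{0j}-b)^+$ for $i\ge1$. Its *min-plus service* is $\psi_j(\mathbf q)=\min_{l\le j}(q_l+s_{lj})$. This service has $\lambda_{ij}=s_{ij}$ and $\hat\lambda_{ij}=\hat s_{ij}$, where

$$\hat s_{0j}=\min\{s_{0j},q+s_{1j}\},\qquad \hat s_{ij}=\min\{(s_{0j}-q)^+,s_{ij}\}\quad(i\ge1).\tag{13}$$

Its update is the min-plus service with $\dot s_{0j}=(\hat s_{0,j+1}-d)^+$ and $\dot s_{ij}=\hat s_{i+1,j+1}$ for $i\ge1$.

**Definition 7.1.** A spectral matrix, and its min-plus service, are *concave* if

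$$s_{ij}-s_{i+1,j}\ \ge\ s_{ik}-s_{i+1,k}\qquad\text{whenever } j<k\text{ and }s_{i+1,j}>0.\tag{14}$$

An integer service curve $f$, with $b=0$ and $s_{ij}=f((j-i)^+)$, qualifies if it is concave from its first positive value onward. So does any assignment of deadlines to tasks already queued, because then $s_{ij}=0$ for $i\ge1$.

Following Definition 3.1, define the *effective budget* recursively by

$$e_{ij}:=\min\Big\{c_{ij},\ \min_{i<i'\le j'<j}\big(e_{ij'}+e_{i'j}-\lambda_{i'j'}^{\langle\Omega\rangle}\big)\Big\}.\tag{15}$$

Define $\hat e_{ij}$ in the same way from $\hat\lambda$.

**Theorem 7.2.** *Concave services remain concave when updated. If all services are concave, then, under any budget, the state is schedulable if and only if $\lambda_{ij}^{\langle\Omega\rangle}\le e_{ij}$ for all $i<j$. Moreover, $\hat\sigma_{ij}=\hat e_{ij}-\hat\lambda_{ij}^{\langle\Omega\rangle}$. For horizon $N$, the test and all the slacks can be computed in $O(nN^2+N^3)$ arithmetic operations.*

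Each value of $\beta$ or $\alpha$ then takes $O(nN)$ operations. We leave open the complexity of schedulability for min-plus services that are not concave.

### 7.2 Revisiting Example 1.1

**Example 7.3.** Flow 1 has $s_{ij}=5$ for all $i<j$. Flow 2 has $s_{0j}=x$ for $j\ge99$, and its other entries are zero. Both services are concave. The budget is $c_{ij}=10\lceil(j-i)/3\rceil$, and every non-empty overlap in (15) has value 5.

So $e_{ij}=e(j-i)$, where $e(1)=10$ and $e(\ell)=5\lfloor\ell/2\rfloor+5$ for $\ell\ge2$. Indeed, by induction no term of (15) is smaller, and for $\ell\ge4$ two intervals of lengths 3 and $\ell-2$ attain this value. The system is therefore schedulable exactly when $x+5\le e(99)=250$.

Now let $x=245$, and suppose that nothing arrives in slot 0. Then $\hat\sigma_{1,99}=245$ and $\hat\sigma_{02}=5$, and (10) gives $\beta(\Omega)=0$ and $\alpha(\Omega)=5$. The scheduler may serve any number $d\le5$ of flow 2's tasks, although its budget would allow 10. If nothing arrives in slot 1 either, the baseline and the ceiling both become $5-d$, and its next decision is forced.

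## A Proofs for Sections 3 and 4

The following lemma shows that the current schedule affects all covers of an interval in the same way.

**Lemma A.1.** *Fix a flow with queue length $q$ and finite spectral values. Let $\pi$ cover $[i,j)$, where $i\in\{0,1\}$. For $0\le x\le q$, put*

$$F_\pi(x):=\max\Big[\sum_{k<K}w_{i_{k+1}j_k}(\mathbf q^{(k)})+\big(\psi_j(\mathbf q^{(K)})-x\big)^+\Big],$$

*the maximum being over $\pi$-chains of vectors with $q_1=q$. Then $F_\pi(x)=F_\pi(q)+(p_j-x)^+$. Consequently,*

$$F_\pi(x)=\hat\lambda_\pi+(p_j-x)^+\ \text{ if }i=1,\qquad x+F_\pi(x)=\hat\lambda_\pi+(x-p_j)^+\ \text{ if }i=0.\tag{A.1}$$

*Proof.* Suppose that $\hat\lambda_{0j}\le q$. By (6), for $k<K$ we have $\psi_{j_k}\le\psi_j\le q\le q_{i_{k+1}}$, so all overlap terms vanish. Hence $F_\pi(x)=(p_j-x)^+$, and $F_\pi(q)=0$.

Suppose instead that $\hat\lambda_{0j}>q$, so that $p_j=q$. We claim that the maximum may be restricted to chains with $\psi_j(\mathbf q^{(K)})>q$. Take a chain without this property. If it has a positive overlap term, let the last one have index $k$, and replace all later vectors by $\mathbf q^{(k)}$. The result is a chain, and

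$$\psi_j(\mathbf q^{(k)})\ge\psi_{j_k}(\mathbf q^{(k)})>q^{(k)}_{i_{k+1}}\ge q.$$

If it has no positive overlap term, replace it by a constant chain with $\psi_j>q$. Neither replacement decreases any term, which proves the claim. On the restricted chains the last term is $\psi_j-x$, so $F_\pi(x)=F_\pi(q)+q-x$.

Finally, $\hat\lambda_\pi$ equals $F_\pi(q)$ if $i=1$, and $F_\pi(0)=F_\pi(q)+p_j$ if $i=0$. Since $x+(p_j-x)^+=p_j+(x-p_j)^+$, (A.1) follows. ∎

**Proof of Theorems 3.3 and 4.1.** Because $\sum_\omega(y^\omega)^+=\max_\Gamma y^{\langle\Gamma\rangle}$, condition (11) is equivalent to $d^{[\Omega]}\le q^{[\Omega]}$ together with

$$\sum_\omega(p_j^\omega-d^\omega)^+\le\hat\sigma_{1j},\qquad \sum_\omega(d^\omega-p_j^\omega)^+\le\hat\sigma_{0j}\qquad\forall\, j\ge1.\tag{A.2}$$

*Step 1: a schedulable state satisfies (8).* Fix a successful causal scheduler, a cover $\pi$, and a $\pi$-chain for each flow. In *scenario $k$*, each flow receives the $k$th vector of its chain. Let $D^{(k)}$ be the total departure vector in that scenario.

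Causality gives $D^{(k)}_{i_{k+1}}=D^{(k+1)}_{i_{k+1}}$ for $k<K$. It also gives $D^{(K)}_i=D^{(1)}_i$, since by (6) all scenarios agree up to index $i$. So (1) and (2) yield

$$\sum_k\sum_\omega w^\omega_{i_{k+1}j_k}(\mathbf q^{\omega,(k)})\le\sum_k\big(D^{(k)}_{j_k}-D^{(k)}_{i_{k+1}}\big)=\sum_k\big(D^{(k)}_{j_k}-D^{(k)}_{i_k}\big)\le c_\pi.\tag{A.3}$$

The flows' chains can be chosen independently, so (8) follows. This step applies to every list satisfying (6), whether or not it is a cover.

In Steps 2–5 we assume (8). All spectral values are then finite, and $\hat\sigma_{ij}\ge0$ because $\hat\lambda_\pi\le\lambda_\pi$. In particular, the extrema in (10) are attained.

*Step 2: a feasible schedule satisfies (A.2).* If $d^{[\Omega]}$ is feasible, some causal scheduler starts with it and succeeds on all arrivals that begin with $q^{[\Omega]}$. Apply (A.3) to chains of such arrivals, with a sharper lower bound for $k=K$.

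If $\pi$ covers $[1,j)$, use $d_j-d_1\ge(\psi_j-d)^+$ to get $\sum_\omega F^\omega_\pi(d^\omega)\le c_\pi$. If $\pi$ covers $[0,j)$, use $d_j\ge d+(\psi_j-d)^+$ to get $\sum_\omega(d^\omega+F^\omega_\pi(d^\omega))\le c_\pi$. By (A.1), these give all of (A.2) except its first inequality for $j=1$, which is part of validity.

*Step 3: an integer solution of (11) is valid and preserves (8).* Since $\hat\sigma_{11}=0$, we have $d^{[\Omega]}\ge p_1^{[\Omega]}$. The second inequality of (A.2) and the one-term cover give

$$\mu\le p_j^{\langle\Omega\rangle}+\hat\sigma_{0j}\le p_j^{\langle\Omega\rangle}+c_{0j}-\hat\lambda_{0j}^{\langle\Omega\rangle}\le c_{0j}.$$

So the schedule is valid.

Each cover for the new state is a cover $\pi$ of some $[i,j)$ with $i\ge1$, shifted by one slot. By (4), its chains correspond bijectively to the $\pi$-chains with first entry $q$. Also $\dot w_{lm}=w_{l+1,m+1}$ for $l\ge1$, while $\dot w_{0m}=(\psi_{m+1}-d)^+$.

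If $i\ge2$, a flow's new spectral value is therefore $\hat\lambda_\pi\le\lambda_\pi$, and the new budget is $c_\pi$. So the required inequality holds.

If $i=1$, a flow's new spectral value is $F_\pi(d)$. Let $\pi^-$ be $\pi$ with its first interval extended to start at 0. By induction on Definition 3.1, $\pi^-$ covers $[0,j)$, and clearly $F_{\pi^-}=F_\pi$. By (5), the new budget is $\min\{c_\pi,c_{\pi^-}-\mu\}$. Now (A.1) and (A.2) give both

$$\sum_\omega F^\omega_\pi(d^\omega)\le c_\pi\qquad\text{and}\qquad\mu+\sum_\omega F^\omega_{\pi^-}(d^\omega)\le c_{\pi^-}.$$

*Step 4: $\beta(\Omega)\le\alpha(\Omega)$.* Write $P_j=p_j^{\langle\Omega\rangle}$. As $P_j-\hat\sigma_{1j}\le q^{\langle\Omega\rangle}$, it suffices to prove that

$$P_j-\hat\sigma_{1j}\le P_l+\hat\sigma_{0l}\qquad\forall\, j,l\ge1.$$

For $j\le l$, this follows from $P_j\le P_l$. For $l<j$, take covers $\pi'$ of $[0,l)$ and $\pi''$ of $[1,j)$ that attain the two slacks. Their concatenation $\pi$ covers $[0,j)$ and has the overlap $[1,l)$ at the junction. Vectors need agree there only up to index 1, so any two chains with first entry $q$ can be joined. Hence, for each flow,

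$$\hat\lambda_\pi\ge F_{\pi'}(q)+F_{\pi''}(0)=(\hat\lambda_{\pi'}-p_l)+(\hat\lambda_{\pi''}+p_j).$$

Summing over flows and using $\hat\lambda_\pi^{\langle\Omega\rangle}\le c_{\pi'}+c_{\pi''}$ gives the claim.

*Step 5: the slices are permutohedra.* Let $\beta(\Omega)\le\mu\le\alpha(\Omega)$. Since $\beta(\emptyset)=\alpha(\emptyset)=0$, we have $\beta_\mu(\emptyset)=0$ and $\beta_\mu(\Omega)=\mu$. When $d^{\langle\Omega\rangle}=\mu$, the bound $d^{\langle\overline\Gamma\rangle}\le\alpha(\overline\Gamma)$ reads $d^{\langle\Gamma\rangle}\ge\mu-\alpha(\overline\Gamma)$. So the slice is $\mathbb P(\beta_\mu)$.

By (10), $\beta_\mu$ is a maximum of functions $\Gamma\mapsto y^{\langle\Gamma\rangle}+\text{constant}$, where each $y$ is one of the vectors $p_1^{[\Omega]}\le p_2^{[\Omega]}\le\dots\le q^{[\Omega]}$. We argue as in [11, Theorem 5.3]. Let functions with vectors $y$ and $z$ attain the maximum at $\Gamma$ and $\Gamma'$, where without loss of generality $y\ge z$. Then

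$$y^{\langle\Gamma\rangle}+z^{\langle\Gamma'\rangle}\le y^{\langle\Gamma\cup\Gamma'\rangle}+z^{\langle\Gamma\cap\Gamma'\rangle}.$$

Adding the two constants proves supermodularity.

*Step 6: conclusion.* If (8) holds, Steps 4 and 5 provide an integer solution of (11), whatever the arrivals. By Step 3, it is valid and (8) holds again in the next slot. Repeating this defines a causal scheduler whose schedules are always valid. Unrolling (4) and (5) shows that validity in slot $l$ gives $\psi_{l+1}(\mathbf q)\le d_{l+1}\le q_{l+1}$ and all constraints (2) with $j=l+1$. So the state is schedulable.

With Step 1, this proves Theorem 3.3. Steps 2 and 3 now give Theorem 4.1(a), and Steps 4 and 5 give Theorem 4.1(b). ∎

## B Proofs for Section 5

**Lemma B.1.** *Let $C$ be a real array with $c_{ii}=0$ that satisfies (12) and (3). Then every cover $\pi$ of $[i,j)$ has $c_\pi-\lambda_\pi^{\langle\Omega\rangle}\ge c_{ij}-\lambda_{ij}^{\langle\Omega\rangle}$. The same holds with hats.*

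*Proof.* If $K\ge2$, a deepest split in the construction of $\pi$ gives consecutive terms with $i_k<i_{k+1}\le j_k<j_{k+1}$ whose replacement by $[i_k,j_{k+1})$ leaves a cover $\pi'$. By (12), $c_\pi\ge c_{\pi'}+c_{i_{k+1}j_k}$.

Since $i_k<i_{k+1}$, deleting $\mathbf q^{(k)}$ from a $\pi$-chain leaves a $\pi'$-chain. So $\lambda_\pi\le\lambda_{\pi'}+\lambda_{i_{k+1}j_k}$, and likewise with hats. By (3), passing from $\pi$ to $\pi'$ does not increase the difference in question. Induct on $K$. ∎

**Proof of Theorem 5.1.** (a) Lemma B.1 and Theorem 3.3 give the first two claims. For the third, put $P_j=p_j^{\langle\Omega\rangle}$ and $\Delta_j=c_{0j}-c_{1j}$. Then $P_j$ is non-decreasing and, by (12), $\Delta_j$ is non-increasing. So $\min\{P_l,\Delta_l\}\le\max\{P_j,\Delta_j\}$ for all $j,l$. Since $\hat\sigma_{0j}-\hat\sigma_{1j}=\Delta_j-P_j$ and both slacks are non-negative,

$$P_j-\hat\sigma_{1j}\le\min\{P_j,\Delta_j\}\le\mu^*\le\max\{P_j,\Delta_j\}\le P_j+\hat\sigma_{0j}.$$

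Also $\mu^*\le q^{\langle\Omega\rangle}$, so $\beta(\Omega)\le\mu^*\le\alpha(\Omega)$.

(b) Let (12) fail at $i<i'\le j'<j$. Flow 1 has $c_{i'j'}$ tasks that arrive in slot $i'$ and are due before slot $j'$. Flow 2 has $c_{ij}-c_{i'j'}$ tasks that arrive in slot $i$ and are due before slot $j$. Both services vanish on all other arrival vectors. Monotonicity gives (3). But the cover $\pi=([i,j'),[i',j))$ has $\lambda_\pi^{\langle\Omega\rangle}\ge c_{i'j'}+c_{ij}>c_\pi$. ∎

**Proof of Theorem 5.2.** We use the classical fact that such a $\gamma$ has a concave majorant within a factor of 2, known as Stechkin's lemma (see [7]). Explicitly, let $\bar\gamma(0)=0$ and

$$\bar\gamma(\ell)=\inf_{h\ge1}\gamma(h)(1+\ell/h)\qquad(\ell\ge1).$$

This function is concave. We have $\gamma\le\bar\gamma$ because $\gamma(\ell)\le\lceil\ell/h\rceil\gamma(h)$, and $\bar\gamma\le2\gamma$ by taking $h=\ell$. Lemma B.1, applied to $\bar c_{ij}=\bar\gamma(j-i)$, gives $\lambda_\pi^{\langle\Omega\rangle}\le\bar c_\pi\le2c_\pi$. Now apply Theorem 3.3.

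For sharpness, let $\gamma(\ell)=m\lceil\ell/L\rceil$ with $m\ge1$ and $L\ge2$, and put $T=L(L-1)+1$. Flow 1 has $b=0$ and $\psi_j(\mathbf q)=\min\{q_j,m\}$. Flow 2 has $(L-1)m$ queued tasks due before slot $T$. Since $\gamma(T)=Lm$, (3) holds.

Cover $[0,T)$ by $L$ intervals of length $L$, consecutive ones overlapping in the single slots $k(L-1)$, $1\le k<L$. For flow 1, let $\mathbf q^{(k)}$ consist of $m$ arrivals in slot $k(L-1)$, and let $\mathbf q^{(L)}=\mathbf q^{(L-1)}$. This is a chain of value $Lm$, so $\lambda_\pi^{\langle\Omega\rangle}\ge(2L-1)m$. As $c_\pi=Lm$, the budget must be scaled by at least $2-1/L$. ∎

## C A Proof for Section 6

**Proof of Theorem 6.1.** A flow whose arrivals have left its listed vectors can be ignored. Schedulability is therefore a game of $N$ rounds, with moves of polynomial size and a winning condition checkable in polynomial time. So it is in PSPACE [3].

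For hardness, take a formula $Q_1x_1\cdots Q_ux_u\,\varphi$, where $\varphi$ is a conjunction of $h\ge1$ non-empty clauses. Deciding its truth is PSPACE-complete [10]. We build an instance that is unschedulable exactly when the formula is true. This suffices because PSPACE is closed under complement.

*The intervals.* Put $R=2u+h$ and $L=R+1$. Define *stages* $1,\dots,R$, each a set of literals:

- Stages $u+1,\dots,u+h$ are the clauses.
- If $x_v$ is universal, stage $v$ is $\{\neg x_v\}$ and stage $R+1-v$ is $\{x_v\}$.
- If $x_v$ is existential, both of these stages are $\{x_v,\neg x_v\}$.

Create one interval, a *test*, for each literal of each stage. Tests are disjoint and appear in order of stage. Create also nested intervals called *loops* $0,1,\dots,u$. Loop 0 contains everything. For $v\ge1$, loop $v$ contains the tests of stages $v,\dots,R-v$ and meets no other test. All endpoints are distinct.

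Numbering the endpoints from the left by $r=0,1,\dots$, place endpoint $r$ in $[rL,(r+1)L)$ with the following residue modulo $L$.

| Interval | Right endpoint | Left endpoint |
|---|---|---|
| test of stage $g$ | $g-1$ | $g$ |
| loop $v$ | $R-v$ | $v$ |

Loop 0 is $[0,N)$, which defines the horizon.

*The flows.* A task with *window* $[i,j)$ arrives in slot $i$ and is due before slot $j$. Each slot owns one task, whose window is the smallest test or loop containing that slot. There is also one extra task with window $[0,N)$. Each task forms its own flow, with one listed vector, except as follows.

The task owned by the first slot of a test $[i,j)$ for $x_v$ or $\neg x_v$ belongs to a flow that represents $x_v$. This flow has one listed vector for each truth value. The task's window is $[i,j)$ if that value makes the literal true, and $[i-1,j)$ otherwise.

On a listed vector, $\psi_j$ counts the tasks due before slot $j$. Within a flow, arrivals and deadlines have the same order, so $w_{ij}$ counts the windows contained in $[i,j)$. On other vectors $w_{ij}=0$. The construction takes polynomial time.

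Let $l_v$ be the left endpoint of the first test of stage $v$. The two listed vectors for $x_v$ vanish at indices below $l_v$, and exactly one of them vanishes at $l_v$. In any scenario, we read the *value* of $x_v$ from whether its flow's entry at index $l_v$ vanishes.

*Full intervals.* Fix a scenario, and let $W_{ij}=\sum_\omega w^\omega_{ij}$. Every owned task has its slot in its window. So $W_{0N}\le N+1$, and $W_{ij}\le j-i$ for every other interval. Call an interval *full* if its bound is attained.

A non-empty full interval $J$ is a test or a loop. Indeed, for each of its slots, $J$ contains the smallest test or loop containing that slot. Let $I$ be maximal among these. If $I\ne J$, some slot of $J$ is adjacent to $I$. Because endpoints are distinct, the smallest test or loop containing that slot strictly contains $I$, a contradiction.

A test can be full only if its literal is true. Conversely, if all flows follow listed vectors, then all loops and all tests with true literals are full.

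*Violations as walks.* For a list satisfying (6),

$$\sum_k(j_k-i_k)=\sum_k(j_k-i_{k+1}).$$

Also $c_{ij}\ge j-i$, with equality exactly when $i\equiv j\pmod L$, and no overlap equals $[0,N)$. So given chains make the left side of (A.3) exceed $c_\pi$ exactly when three conditions hold:

- the list starts at 0 and ends at $N$;
- $i_k\equiv j_k\pmod L$ for every $k$;
- $[i_{k+1},j_k)$ is full in scenario $k$ for every $k$.

The non-empty overlaps then form a walk on residues from 0 to $R$. A test of stage $g$ is a *move* from $g-1$ to $g$, and loop $v\ge1$ is a move from $R-v$ to $v$. An empty overlap keeps the residue and has $i_{k+1}>i_k$. Hence the scenario of each move agrees with that of the next move up to the left endpoint of the former. In particular, the value of $x_v$ is retained after a test of stage at least $v$ and after a loop numbered above $v$.

A *$v$-run* is a sequence of consecutive moves from residue $v$ to residue $R-v$ that uses only tests of stages $v+1,\dots,R-v$ and loops numbered above $v$. The values of $x_1,\dots,x_v$ are constant during a $v$-run.

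*If the instance is unschedulable, the formula is true.* Theorem 3.3 gives a violated cover, and hence a 0-run. We show by downward induction that the values in any $v$-run satisfy $Q_{v+1}x_{v+1}\cdots Q_ux_u\,\varphi$. A $u$-run passes a true literal of every clause, which settles $v=u$.

In a $(v-1)$-run, no move enters residue $v-1$ and none leaves residue $R+1-v$. So the run begins with its only test of stage $v$ and ends with its only test of stage $R+1-v$. Between them lie one or more $v$-runs, separated by occurrences of loop $v$. If $x_v$ is existential, any of these runs supplies a value for it. If $x_v$ is universal, the opening test makes it false in the first run, and the closing test makes it true in the last. This completes the induction.

*If the formula is true, the instance is unschedulable.* Given values of $x_1,\dots,x_v$ that satisfy the remaining formula, we construct a $v$-run with a complete assignment attached to each move. For $v=u$, choose a true literal in each clause. To obtain a $(v-1)$-run, proceed as follows.

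- If $x_v$ is existential, take a $v$-run for a successful value.
- If $x_v$ is universal, take a $v$-run for false, then loop $v$, then a $v$-run for true.

In both cases, add tests of stages $v$ and $R+1-v$ with true literals at the two ends. The opening test takes the assignment of the move after it. The loop and the closing test each take the assignment of the move before them.

In the resulting 0-run, assignments change only just after some loop $v$, and then only in $x_v,\dots,x_u$. The left endpoint of that loop is below $l_v,\dots,l_u$. So the corresponding listed vectors, with the last scenario repeated for $[0,N)$, form chains. Each move's left endpoint precedes the next move's right endpoint, so the moves are the overlaps of a list satisfying (6). The three conditions above hold, and Step 1 of Appendix A shows that the instance is unschedulable.

*The order bound.* Make all variables universal, and let $\varphi=x_1\vee\neg x_1$. The instance is unschedulable, and $N=O(u^2)$. Every $(v-1)$-run contains at least two $v$-runs. So every violated cover has at least $2^u$ overlaps, and thus order greater than $2^u$. ∎

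## D A Proof for Section 7

**Lemma D.1.** *If $S$ is concave, then $\hat S$ is a concave spectral matrix for backlog $q$, and $\dot S$ is concave.*

*Proof.* By (13), $\hat S$ has the required zeros and monotonicity, and $\hat s_{1j}=(\hat s_{0j}-q)^+$. So it is spectral for backlog $q$, and (14) holds for $i=0$ with both sides equal to $q$.

Let $i\ge1$, $j<k$, and $\hat s_{i+1,j}>0$. Then $s_{i+1,j}>0$ and $s_{0k}\ge s_{0j}>q$. We must show that $\hat s_{ij}+\hat s_{i+1,k}\ge\hat s_{ik}+\hat s_{i+1,j}$. There are three cases.

- If $\hat s_{i+1,k}=s_{0k}-q$, then $\hat s_{i+1,k}\ge\hat s_{ik}$, while $\hat s_{ij}\ge\hat s_{i+1,j}$ always holds.
- If $\hat s_{i+1,k}=s_{i+1,k}$ and $\hat s_{ij}=s_{ij}$, use (14) and $\hat S\le S$.
- If $\hat s_{i+1,k}=s_{i+1,k}$ and $\hat s_{ij}=s_{0j}-q$, sum (14) over rows $0,\dots,i$. This gives $(s_{0j}-q)+s_{i+1,k}\ge(s_{0k}-q)+s_{i+1,j}$, and (13) finishes the case.

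Finally, $\dot s_{ij}=\hat s_{i+1,j+1}$ for $i\ge1$, and $\dot s_{0j}=\hat s_{1,j+1}+q-d$ whenever $\dot s_{1j}>0$. So $\dot S$ inherits (14). ∎

**Lemma D.2.** *For a concave service and any cover, $\lambda_\pi=\sum_{k=1}^K s_{i_{k+1}j_k}$ and $\hat\lambda_\pi=\sum_{k=1}^K\hat s_{i_{k+1}j_k}$.*

*Proof.* The upper bounds are immediate from (7). We construct a chain that attains them. Call a cumulative vector $\mathbf x$ *$j$-slow* if

$$x_{l+1}-x_l\le s_{lm}-s_{l+1,m}\qquad\text{whenever }m\le j\text{ and }s_{l+1,m}>0.$$

It is then also $j'$-slow for $j'<j$. For $i\le j$, define $\mathbf y=T_{ij}\mathbf x$ by $y_l=x_l$ for $l\le i$ and $y_l=x_i+s_{ij}-s_{lj}$ for $l\ge i$.

If $\mathbf x$ is $j$-slow, then so is $\mathbf y$, by (14). Moreover $w_{ij}(\mathbf y)=s_{ij}$. This is clear if $s_{ij}=0$. Otherwise $s_{l+1,j}>0$ for $l<i$, so $y_l+s_{lj}$ is non-increasing up to $l=i$ and constant afterwards. Hence $\psi_j(\mathbf y)=y_i+s_{ij}$.

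We claim that, if $\pi$ covers $[i,j)$ and $\mathbf x$ is a $j$-slow queued arrival vector, then some $\pi$-chain ends in $\mathbf x$ and attains $s_{i_{k+1}j_k}$ on every overlap. This is trivial for order one. Otherwise $\pi$ is a cover $\pi'$ of $[i,j')$ followed by a cover $\pi''$ of $[i',j)$, with $i'\ge1$. By induction, take such a $\pi'$-chain ending in $T_{i'j'}\mathbf x$ and such a $\pi''$-chain ending in $\mathbf x$. The two vectors at the junction both agree with $\mathbf x$ up to index $i'$, so the chains can be joined. The new overlap contributes $w_{i'j'}(T_{i'j'}\mathbf x)=s_{i'j'}$. This proves the claim.

It remains to choose the last vector. The vector $\mathbf z=(0,b,b,\dots)$ is $j$-slow, because $s_{1m}>0$ implies $s_{0m}-s_{1m}\ge b$. If $i=0$ and $s_{0j}<b$, take $\mathbf x=\mathbf z$. Otherwise take $\mathbf x=T_{ij}\mathbf z$, which has $x_1\ge b$. In both cases $w_{ij}(\mathbf x)=s_{ij}$, and the first identity follows.

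For the second, use Lemma D.1 to apply this construction to $\hat S$ with backlog $q$. The last vector has first entry exactly $q$, since $\hat s_{0j}-\hat s_{1j}=q$ when $\hat s_{0j}\ge q$. By (6), so does every vector of the chain. As $S\ge\hat S$, the chain's value for the original service is at least its value for $\hat S$. ∎

**Proof of Theorem 7.2.** Lemma D.1 gives the first claim. By Definition 3.1 and induction on $j-i$,

$$e_{ij}=\min_{\pi\text{ a cover of }[i,j)}\Big(c_\pi-\sum_{k<K}\lambda_{i_{k+1}j_k}^{\langle\Omega\rangle}\Big).$$

So, by Lemma D.2, $\min_\pi(c_\pi-\lambda_\pi^{\langle\Omega\rangle})=e_{ij}-\lambda_{ij}^{\langle\Omega\rangle}$, and likewise with hats. Theorem 3.3 and (9) now give the test and the slacks.

Summing the spectra takes $O(nN^2)$ operations. To evaluate (15), treat the rows in decreasing order of $i$ while maintaining the table

$$G(j',j)=\min_{i<i'\le j'}\big(e_{i'j}-\lambda_{i'j'}^{\langle\Omega\rangle}\big),\qquad i<j'<j.$$

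Decreasing $i$ adds one candidate to each entry, at a total cost of $O(N^2)$. Row $i$ then follows, in increasing order of $j$, from

$$e_{ij}=\min\Big\{c_{ij},\ \min_{i<j'<j}\big(e_{ij'}+G(j',j)\big)\Big\},$$

again at a cost of $O(N^2)$. There are $N$ rows, and $\hat e$ is computed in the same way. ∎
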